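# The Best Possible Performance Bounds for Welfare Maximization with Singleton-Bounded Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Over, Li, Chong, and Pezeshki gave a computable performance bound for the greedy scheme. They applied it to the allocation of $M$ items among $N$ agents when no increment of an item exceeds its value as a singleton. We determine how far this result can be improved for monotone utilities that do not vary with time. For $N\ge2$, their scheme and their bound have worst-case ratio $1/M$. We give two greedy schemes that attain and certify the ratios $(1-o(1))\beta_d$ as $M\to\infty$, where $\beta_d=\min_{0<x\le N}(1/x+x^d/M)$. The scheme with $d=1$ uses only function evaluations, and the scheme with $d=2$ uses polynomial communication. With sufficiently many agents, $\beta_1=2/\sqrt M$ and $\beta_2=3/(4M)^{1/3}$. Both ratios are optimal, including their leading constants: improving them by a fixed factor requires $e^{\Omega(\sqrt M)}$ evaluations and $e^{\Omega(M^{1/3})}$ bits, respectively. As applications, we find the asymptotic integrality gap of the configuration linear program and prove NP-hardness with the exponent $1/3$.

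## I. Introduction

When an allocation problem is too large to solve exactly, it is common to build a solution greedily and then estimate its quality. If the solution has value $W$, and we can compute an upper bound $B$ on the optimal value $\mathrm{OPT}$, then

$$\frac{W}{\mathrm{OPT}}\ge\frac WB .$$

We call $W/B$ a *certified ratio*.

Van Over et al. [1] showed that such ratios are available without submodularity. Their nonsubmodular application is social welfare maximization with utilities satisfying

$$u(S\cup\{i\})-u(S)\le u(\{i\}). \tag{1}$$

We call these utilities *singleton-bounded*. They include all subadditive utilities, but they also allow items to complement one another. The certified ratios in the random experiments of [1] are high. What ratio can be guaranteed on every instance, if both the scheme and the upper bound may be redesigned?

We answer this question for monotone utilities in the time-invariant ("set") case of [1]. For $d\in\{1,2\}$, let

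$$\beta_d=\min_{0<x\le N}\left(\frac1x+\frac{x^d}{M}\right).$$

Explicitly,

$$\beta_1=\begin{cases}\frac1N+\frac NM,&N\le\sqrt M,\\[2pt] \frac2{\sqrt M},&\text{otherwise},\end{cases}\qquad \beta_2=\begin{cases}\frac1N+\frac{N^2}M,&N\le (M/2)^{1/3},\\[2pt] \frac3{(4M)^{1/3}},&\text{otherwise}.\end{cases}$$

All asymptotic statements are for $M\to\infty$, uniformly in $N\ge2$.

**Main contributions:**

1. We show that the scheme and the bound of [1] have worst-case ratio exactly $1/M$, even with two agents (Proposition 2).
2. We add a completion step, costing at most $NM$ further evaluations, that raises the certified ratio to $(1-o(1))\beta_1$ (Theorem 2).
3. We show that choosing bundles by increment divided by $(\text{size})^{3/4}$, with the same completion step, certifies $(1-o(1))\beta_2$ (Theorem 2).
4. We prove that beating $\beta_1$ by a fixed factor takes $e^{\Omega(\sqrt M)}$ evaluations, and that beating $\beta_2$ takes $e^{\Omega(M^{1/3})}$ bits (Theorems 3 and 4). Certifying a better ratio remains this costly even when an optimal allocation is supplied.
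5. We show that the configuration linear program has integrality gap $(1+o(1))/\beta_2$, and that the ratio $M^{-1/3+\delta}$ is NP-hard to attain for fixed $0<\delta<1/3$ (Section VI).

## II. Previous Work

Earlier guarantees can be grouped by the access they assume to the utilities.

**Category 1: Function evaluations.** For subadditive utilities, Dobzinski, Nisan, and Schapira [3] obtain the ratio $\Omega(M^{-1/2})$. They take the better of a matching and the allocation of all items to one agent, and their argument also works under (1). The exponent $1/2$ is optimal [3], [4]. Qiu and Weinberg [5] obtain $\Omega(\sqrt{\log M/M})$ for subadditive utilities with polynomially many evaluations.

The exponent in $\beta_1$ therefore follows from earlier work. What we add is the leading constant, the dependence on $N$, and the impossibility of a logarithmic gain under (1). Our hard instance adapts the hidden partitions of [3], [4].

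**Category 2: General communication.** Feige [6] obtains the ratio $1/2$ for subadditive utilities. For arbitrary monotone utilities, $\Omega(M^{-1/2})$ is attainable [7], [8], and Nisan [9] showed that this exponent is optimal. Hierarchies that measure complementarity are studied in [10], [11]. We know of no earlier determination of the exponent for the class (1).

Our second scheme modifies the rule of Lehmann, O'Callaghan, and Shoham [7], which divides value by the square root of size. Completing every greedy prefix is in the spirit of Greedy+Max [12]. Our communication lower bound uses the intersecting partitions and the counting argument of [9], with utilities designed to satisfy (1).

**The bound of Van Over et al.** Improving on greedy curvature bounds of Conforti and Cornuéjols [2], the authors of [1] bound $\mathrm{OPT}$ by a quantity $B_s$. In the welfare problem, $B_s$ is the sum, over the $M$ greedy epochs, of the largest singleton value of any item still unassigned.

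**Organization:** Section III states the problem, and Section IV describes the schemes. Section V proves the performance bounds and constructs matching counterexamples. Section VI gives two applications, and Section VII concludes.

## III. Preliminaries for Welfare Maximization

Let $I$ be a set of $M\ge2$ items. Each agent $j\in\{1,\dots,N\}$ has a utility $u_j:2^I\to\mathbb R_{\ge0}$. The problem is

$$\text{maximize }\sum_j u_j(S_j)\quad\text{subject to }\bigsqcup_jS_j=I.$$

We assume $\mathrm{OPT}>0$, fix an optimal allocation $(O_j)$, and write $s_j=|O_j|$. We also write $[x]^+=\max\{x,0\}$.

**Definition 1.** An *evaluation* returns $u_j(S)$ for a chosen $j$ and $S$. In a *communication protocol*, each agent knows its own utility and may broadcast arbitrary messages. When counting bits, we assume that utility values have polynomial bit length.

**Definition 2.** A *certificate system* assigns a number $B(w)$ to each bit string $w$. Each agent accepts or rejects $w$ using only its own utility. Whenever all agents accept, $\mathrm{OPT}\le B(w)$ must hold.

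**Remark 1.** A list of function values is a certificate, as is the transcript of a deterministic protocol. Thus Definition 2 covers $B_s$ and every other valid bound computed from such data.

## IV. Notation

Both schemes start with empty holdings $X_j^0$ and remaining items $R_0=I$. After epoch $l$, write

$$\Delta_j^l(T)=u_j(X_j^l\cup T)-u_j(X_j^l),\qquad T\subseteq R_l.$$

**Definition 3.** *Scheme $d$* has two steps.

1. *Greedy step.* At epoch $l$, choose an agent $j$ and a nonempty $T_l\subseteq R_{l-1}$ maximizing $\Delta_j^{l-1}(T_l)/|T_l|^{3/4}$, and give $T_l$ to $j$. Scheme 1 permits only singletons, while Scheme 2 permits all bundles. Ties are broken arbitrarily. Stop at the epoch $K$ for which $R_K=\varnothing$.
2. *Completion step.* For every $l\in\{0,\dots,K\}$ and every $j$, consider the allocation obtained by stopping after epoch $l$ and giving all of $R_l$ to $j$. Return the best of these allocations, and call its welfare $W$.

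The greedy step of Scheme 1 is the scheme of [1].

Let $v_l$ be the increment obtained at epoch $l$, and put

$$\rho_l=\frac{v_l}{|T_l|^{3/4}},\qquad F_l=\sum_{t\le l}v_t,\qquad H_l=W-F_l\ge0.$$

For $i\in T_l$, let $p_i=\rho_l$, and write $p(S)=\sum_{i\in S}p_i$. Let $e_j$ be the first epoch at which agent $j$ receives items, and define

$$a_j=\max_{i\in R_{e_j-1}}u_j(\{i\}).$$

If $j$ receives nothing in the greedy step, put $e_j=\infty$ and $a_j=0$.

**Remark 2.** In each epoch of Scheme 2, an agent need only announce its best bundle, the increment of that bundle, and the increment of all remaining items. Including the singleton values, the agents send $O(NM)$ bundles and numbers.

## V. A Sharp Performance Bound

### A. Main Results

**Assumptions:** Every result below concerns utilities satisfying the following conditions.

- $\mathbf A_1$: $u_j(\varnothing)=0$.
- $\mathbf A_2$: $u_j(S)\le u_j(T)$ whenever $S\subseteq T$.
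- $\mathbf A_3$: $u_j$ satisfies (1).

We first show that the value an agent can still obtain from $O_j$ falls slowly as items are assigned. We then charge this fall to the greedy increments.

**Lemma 1.** *For either scheme:*

1. *$u_j(\{i\})\le a_j+p_i$ for all $i$ and $j$.*
2. *If $l\le e_j<\infty$, then $a_j\le\rho_l$.*
3. *$\sum_{j:\,e_j\le l}a_j\le F_l$. In particular, $\sum_ja_j\le W$.*
4. *$p(I)\le W$ for Scheme 1, and $p(I)\le M^{1/4}W$ for Scheme 2.*

*Proof.* If $l\le e_j$, then agent $j$ holds nothing before epoch $l$. The greedy choice therefore gives $u_j(\{i\})\le\rho_l$ for all $i\in R_{l-1}$. This proves part 2, and it proves part 1 when $i\in T_l$ with $l\le e_j$. If $i\in T_l$ with $l>e_j$, then $i\in R_{e_j-1}$, so $u_j(\{i\})\le a_j$.

The finite epochs $e_j$ are distinct, and $a_j\le\rho_{e_j}\le v_{e_j}$. This proves part 3. Part 4 follows from $p(I)=\sum_lv_l|T_l|^{1/4}$. ∎

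Define the *residual* of agent $j$ after epoch $l$ by

$$r_j(l)=\Big[u_j(O_j)-u_j(X_j^K)-p(O_j)-a_j|O_j\setminus R_l|\Big]^+.$$

The definition gives

$$\mathrm{OPT}\le F_K+p(I)+\sum_jr_j(0), \tag{2}$$

$$0\le r_j(l-1)-r_j(l)\le a_j|O_j\cap T_l|. \tag{3}$$

**Lemma 2.** *We have $r_j(l)\le\Delta_j^l(O_j\cap R_l)\le H_l$. Moreover, $r_j(K)=0$ and $r_j(l)\le a_js_j$.*

*Proof.* By $\mathbf A_3$ and Lemma 1,

$$u_j(O_j)\le u_j(O_j\cap R_l)+a_j|O_j\setminus R_l|+p(O_j).$$

Hence $r_j(l)\le[u_j(O_j\cap R_l)-u_j(X_j^K)]^+$, which is at most $\Delta_j^l(O_j\cap R_l)$ by $\mathbf A_2$. This increment is at most $\Delta_j^l(R_l)$, and the completion step ensures $F_l+\Delta_j^l(R_l)\le W$.

Since $R_K=\varnothing$, we obtain $r_j(K)=0$. Summing (3) gives the last claim. ∎

The next inequality explains the exponent $3/4$ in the greedy step.

**Lemma 3.** *If $v>0$, $0\le x\le v+h$, and $0\le y\le\min\{x,h\}$, then*

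$$x^2+xy+y^2\le x^{4/3}v^{-1/3}(v+2h).$$

*Proof.* By homogeneity, assume $v+h=1$. Put $C=v^{-1/3}(v+2h)$. The arithmetic–geometric mean inequality gives $3h^{2/3}\le C$.

If $x\le h$, the left side is at most $3x^2\le3x^{4/3}h^{2/3}\le Cx^{4/3}$. If $h=0$, the claim is $x^2\le x^{4/3}$, which holds because $x\le1$.

It remains to treat $0<h\le x\le1$. Since $y\le h$, it suffices to show that

$$\varphi(x):=x^{2/3}+hx^{-1/3}+h^2x^{-4/3}\le C.$$

The function $\varphi$ is convex in $\log x$, so we need only check the endpoints. We have $\varphi(h)=3h^{2/3}\le C$. Also,

$$\begin{aligned}v\,\varphi(1)^3&=(1-h)(1+h+h^2)^3\\&=1+2h+3h^2+h^3-h^4-3h^5-2h^6-h^7\\&\le(1+h)^3=vC^3.\qquad∎\end{aligned}$$

**Proposition 1.** *For Scheme $d$, every $m\in\{0,\dots,K\}$, and every set $J$ of agents,*

$$\Big(\sum_{j\in J}r_j(m)\Big)^{d+1}\le H_m^d\,M\sum_{j\in J}a_j.$$

*Proof.* For $d=1$, Lemma 2 gives $r_j(m)\le\sqrt{H_ma_js_j}$. The claim follows from Cauchy–Schwarz and $\sum_js_j=M$.

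Let $d=2$. Agents with $a_js_j=0$ have zero residuals, and we omit them whenever we divide by $a_js_j$. Lemma 2 and the greedy choice give $r_j(l-1)\le\rho_ls_j^{3/4}$, that is,

$$\frac{r_j(l-1)^{4/3}}{s_j}\le\frac{v_l^{4/3}}{|T_l|}. \tag{4}$$

Put $x=r_j(l-1)$ and $y=r_j(l)$. By (3) and Lemma 2, we have $x\le v_l+H_l$ and $y\le\min\{x,H_l\}$. If $v_l>0$, then (3), Lemma 3, and (4) yield

$$\frac{x^3-y^3}{a_js_j}\le|O_j\cap T_l|\,\frac{x^2+xy+y^2}{s_j}\le\frac{|O_j\cap T_l|}{|T_l|}\,v_l(v_l+2H_l).$$

If $v_l=0$, then $x=y=0$ by (4), and the same bound holds.

The sets $O_j$ are disjoint, and $v_l(v_l+2H_l)=H_{l-1}^2-H_l^2$. Summing over $j$ and over $l>m$ therefore gives

$$\sum_j\frac{r_j(m)^3}{a_js_j}\le H_m^2.$$

Finally, Hölder's inequality gives

$$\Big(\sum_{j\in J}r_j(m)\Big)^3\le\Big(\sum_{j\in J}\frac{r_j(m)^3}{a_js_j}\Big)\Big(\sum_{j\in J}a_j\Big)\Big(\sum_{j\in J}s_j\Big).\qquad∎$$

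We first deduce a computable bound that is useful at moderate sizes.

**Theorem 1.** *Assuming $\mathbf A_1$–$\mathbf A_3$, Scheme $d$ satisfies*

$$\mathrm{OPT}\le F_K+p(I)+\Big(W^dM\sum_ja_j\Big)^{1/(d+1)}.$$

*The right side is at most $(\sqrt M+2)W$ for $d=1$, and at most $(M^{1/3}+M^{1/4}+1)W$ for $d=2$.*

*Proof.* Combine (2), Proposition 1 with $m=0$, and Lemma 1. ∎

To obtain the sharp constant, we apply Proposition 1 at a later epoch. The two factors $H_m$ and $\sum_{j\in J}a_j$ can then be charged to disjoint parts of $W$.

**Theorem 2.** *Assume $\mathbf A_1$–$\mathbf A_3$, and let $E_1=4M^{1/3}$ and $E_2=5M^{3/10}$. Scheme $d$ satisfies*

$$\mathrm{OPT}\le B_d:=W\min\{N,\ \beta_d^{-1}+E_d\}.$$

*Its certified ratio $W/B_d$ is at least $(1-o(1))\beta_d$.*

*Proof.* Completion at $l=0$ gives $W\ge\max_ju_j(I)\ge\mathrm{OPT}/N$.

For the other bound, let $k=M^{2/3}$ if $d=1$, and $k=M^{3/5}$ if $d=2$. Let $m\ge0$ be the last epoch with $|I\setminus R_m|\le k$. Call agent $j$ *early* if $e_j\le m$, and *late* otherwise. We split $\sum_jr_j(0)$ into three parts.

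*1) Losses through epoch $m$.* Lemma 2 and (3) give

$$r_j(0)-r_j(m)\le\min\{W,\ a_j|O_j\setminus R_m|\}\le\sqrt{Wa_j|O_j\setminus R_m|}.$$

By Cauchy–Schwarz, these losses total at most $W\sqrt k$.

*2) Early agents.* Let $V$ be the sum of their residuals at epoch $m$, and suppose $V>0$. By Lemma 2, $x=V/H_m$ lies in $(0,N]$. Proposition 1 and Lemma 1 give $V^{d+1}\le H_m^dMF_m$. Hence

$$W=H_m+F_m\ge V\Big(\frac1x+\frac{x^d}M\Big)\ge V\beta_d.$$

Thus $V\le W/\beta_d$, which also holds if $V=0$.

*3) Late agents.* If a late agent has $a_j>0$, then $m<e_j\le K$. Lemma 1 gives

$$a_j\sum_{l\le m+1}|T_l|^{3/4}\le F_{m+1}\le W,$$

while $\sum_{l\le m+1}|T_l|>k$ by the choice of $m$.

For $d=1$, it follows that $a_j\le W/k$. By Lemma 2, the late residuals total at most $WM/k=M^{1/3}W$.

For $d=2$, subadditivity of $t\mapsto t^{3/4}$ gives $a_j\le\tau:=Wk^{-3/4}$. The mean value theorem, (3), and (4) give

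$$\frac{r_j(l-1)^{7/3}-r_j(l)^{7/3}}{a_js_j}\le\frac73\,\frac{|O_j\cap T_l|}{|T_l|}\,v_l^{4/3}.$$

Summing over $j$ and $l>m$, we obtain $\sum_jr_j(m)^{7/3}/(a_js_j)\le\frac73W^{4/3}$. Hölder's inequality with weights $3/7$, $1/7$, $3/7$ now yields

$$\begin{aligned}\sum_{j\text{ late}}r_j(m)&\le\tau^{2/7}\sum_{j\text{ late}}\Big(\frac{r_j(m)^{7/3}}{a_js_j}\Big)^{3/7}a_j^{1/7}s_j^{3/7}\\&\le(7/3)^{3/7}k^{-3/14}M^{3/7}W\le2M^{3/10}W.\end{aligned}$$

Substituting the three parts into (2), and using part 4 of Lemma 1, proves $\mathrm{OPT}\le(\beta_d^{-1}+E_d)W$.

For the last assertion, fix $\theta<1/(d+1)$ with $E_d=o(M^\theta)$. If $N\le M^\theta$, then $N\beta_d\le1+N^{d+1}/M=1+o(1)$. Otherwise, taking $x=M^\theta$ gives $\beta_d\le2M^{-\theta}$, so $E_d\beta_d=o(1)$. ∎

**Remark 3.** Scheme 1 returns at least the greedy welfare, and we may use the smallest of $B_s$ and the bounds above. The certified ratio is then at least that of [1] on every instance. The same holds for Scheme 2 if we run both schemes and keep the better allocation.

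The error terms in Theorem 2 decay slowly, so Theorem 1 is preferable for small $M$. For the 60 items used in [1], it guarantees ratios above $1/10$ and $1/8$ for the two schemes.

### B. Counterexamples

We begin with the original scheme.

**Proposition 2.** *Over instances satisfying $\mathbf A_1$–$\mathbf A_3$, both the actual ratio of the greedy scheme of [1] and its ratio certified by $B_s$ have infimum $1/M$.*

*Proof.* Both ratios are at least $1/M$, because $\mathrm{OPT}\le B_s\le Mv_1$. Conversely, fix an item $i_0$ and $0<\varepsilon<1$. Let

$$\begin{aligned}u_1(S)&=\max\{\mathbf 1[S\ne\varnothing],\,|S\setminus\{i_0\}|\}+\varepsilon\mathbf 1[i_0\in S],\\u_2(S)&=\mathbf 1[i_0\in S]+\varepsilon|S\setminus\{i_0\}|,\end{aligned}$$

and let all other utilities be zero. The assumptions hold.

Greedy first gives $i_0$ to agent 1. Every remaining item then has increment $0$ for agent 1 and $\varepsilon$ for agent 2, so greedy obtains $1+M\varepsilon$. Giving $i_0$ to agent 2 and the other items to agent 1 yields $M$. Let $\varepsilon\to0$. ∎

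The remaining examples share a construction. If $g$ is monotone, $g(\varnothing)=0$, and every increment of $g$ is at most 1, then

$$u(S)=\mathbf 1[S\ne\varnothing]+g(S) \tag{5}$$

satisfies $\mathbf A_1$–$\mathbf A_3$. Indeed, its increments at nonempty sets are at most $1\le u(\{i\})$.

For the lower bound with parameter $d$, put

$$n=\min\{N,\lfloor(M/d)^{1/(d+1)}\rfloor\},\qquad b_d=\frac1n+\frac{n^d}M.$$

Then $b_d=(1+o(1))\beta_d$, and $n\ge2$ for large $M$. Only agents $1,\dots,n$ will have nonzero utilities.

**Theorem 3.** *Fix $0<\varepsilon<1$. Let $M$ be sufficiently large, and let $Q\le e^{\varepsilon^2\sqrt M/2}$. For instances satisfying $\mathbf A_1$–$\mathbf A_3$:*

1. *No randomized algorithm using at most $Q$ evaluations attains a ratio above $\frac{1+\varepsilon}{1-\varepsilon}b_1$ with probability at least $2/3$ on every instance.*
2. *On some instance, no list of $Q$ function values certifies such a ratio for any allocation.*

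*Proof.* In the *base instance*, all $n$ agents have utility (5) with $g(S)=(1+\varepsilon)|S|/n$. Every allocation has welfare at most

$$n+(1+\varepsilon)M/n\le(1+\varepsilon)b_1M.$$

For the *planted instance*, place each item independently and uniformly into one of $Y_1,\dots,Y_n$. Put $L=\varepsilon M/n$, and use (5) with

$$g_j(S)=\max\{(1+\varepsilon)|S|/n,\ |S\cap Y_j|-L\}.$$

In both instances the increments of these functions are at most 1, since $n\ge2$. The planted optimum is at least $M-nL=(1-\varepsilon)M$.

Fix $j\le n$ and $S$, and let $\mu=|S|/n$. The instances differ at $(j,S)$ only if $|S\cap Y_j|>(1+\varepsilon)\mu+L$. By the exponential Markov inequality and $e^\varepsilon-1\le\varepsilon+\varepsilon^2$, this has probability at most

$$\exp\big(\mu(e^\varepsilon-1)-\varepsilon(1+\varepsilon)\mu-\varepsilon L\big)\le e^{-\varepsilon L}\le e^{-\varepsilon^2\sqrt M}.$$

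Thus any $Q$ values of the base instance agree with some planted instance. They cannot certify an upper bound below $(1-\varepsilon)M$, which proves part 2.

For part 1, fix the algorithm's random choices and run it on the base instance. Consider its queries and the $n$ bundles it gives to agents $1,\dots,n$. With probability at least $1-(Q+n)e^{-\varepsilon^2\sqrt M}>1/2$, the planted instance agrees on all of them. In that event, the algorithm returns the same allocation on the planted instance, with ratio at most $\frac{1+\varepsilon}{1-\varepsilon}b_1$. By averaging, some planted instance has success probability below $1/2$. ∎

For general communication we need a simple fact about overlapping sets.

**Lemma 4.** *Suppose that each of the sets $Y_2,\dots,Y_t$ shares at least $c$ items with the union of its predecessors in the list $Y_1,\dots,Y_t$. For disjoint sets $S_1,\dots,S_t$,*

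$$\sum_{j=1}^t\big(c-|Y_j\setminus S_j|\big)\le c.$$

*Proof.* Disjointness gives $\sum_j|Y_j\setminus S_j|\ge\sum_j|Y_j|-\big|\bigcup_jY_j\big|\ge(t-1)c$. ∎

We also use the following theorem of Chakrabarti, Khot, and Sun [13]. Suppose that $n$ players hold subsets of $\{1,\dots,Z\}$. The subsets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Distinguishing these cases with error at most $1/3$ requires $\Omega(Z/(n\log n))$ broadcast bits.

**Theorem 4.** *Fix $0<\varepsilon<1$. Let $M$ be sufficiently large, and let $Q\le e^{\varepsilon^2M^{1/3}/5}$. For instances satisfying $\mathbf A_1$–$\mathbf A_3$, even with utility values in $\{0,\dots,M\}$:*

1. *No randomized protocol using at most $Q$ bits attains a ratio above $b_2/(1-\varepsilon)$ with probability at least $2/3$ on every instance.*
2. *Every certificate system has an instance on which no certificate of at most $Q$ bits certifies such a ratio for any allocation.*

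*Proof.* Put

$$c=\lceil(1-\varepsilon)M/n^2\rceil,\qquad Z=\lfloor e^{\varepsilon^2M^{1/3}/4}/n\rfloor.$$

For each $z\in\{1,\dots,Z\}$, independently choose a partition $(Y_1^z,\dots,Y_n^z)$ of $I$, placing the items independently and uniformly. For $z\ne z'$, the size of $Y_j^z\cap Y_{j'}^{z'}$ is binomial with mean $M/n^2\ge M^{1/3}$. By Chernoff's bound, it is below $c$ with probability at most $e^{-\varepsilon^2M^{1/3}/2}$. There are fewer than $(nZ)^2/2$ such pairs. Hence, with probability above $1/2$,

$$|Y_j^z\cap Y_{j'}^{z'}|\ge c\qquad\text{for all }j,j'\text{ and all }z\ne z'. \tag{6}$$

Fix partitions satisfying (6). Since $Z\ge2$, every part has at least $c$ items.

Give agent $j$ a private set $D_j\subseteq\{1,\dots,Z\}$ and the utility (5) with

$$g_j(S)=\max_{z\in D_j}\big[c-|Y_j^z\setminus S|\big]^+,$$

where an empty maximum is zero.

If the sets $D_j$ have a common element $z$, then partition $z$ gives $\mathrm{OPT}\ge nc$.

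If they are pairwise disjoint, consider any allocation $(S_j)$. For each agent with $g_j(S_j)>0$, choose an index attaining the maximum. These indices are distinct, so (6) and Lemma 4 give $\sum_jg_j(S_j)\le c$. Thus $\mathrm{OPT}\le n+c$.

The ratio between the two cases is

$$\frac{n+c}{nc}=\frac1n+\frac1c\le\frac{b_2}{1-\varepsilon}. \tag{7}$$

A protocol as in part 1 would distinguish the cases after the agents announce the values of their bundles, which takes $O(n\log M)$ further bits. This contradicts [13] for large $M$.

For part 2, consider the $n^Z$ instances in which $(D_1,\dots,D_n)$ partitions $\{1,\dots,Z\}$. By (7), a certificate of the stated ratio on any of them must have $B(w)<nc$. Fix such a $w$ that is accepted on at least one of these instances.

For each $z$, some agent $j\le n$ must reject $w$ whenever $z\in D_j$. Otherwise, we could combine accepting inputs that all contain $z$ into an accepted instance with $\mathrm{OPT}\ge nc>B(w)$. It follows that $w$ is accepted on at most $(n-1)^Z$ of the $n^Z$ instances.

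At least $(n/(n-1))^Z\ge e^{Z/n}$ certificates are therefore needed to cover all of these instances. There are fewer than $2^{Q+1}$ strings of length at most $Q$, and $Q+1<Z/n$ for large $M$. ∎

Since $\varepsilon$ is arbitrary, Theorems 3 and 4 match Theorem 2.

## VI. Applications

### A. The Configuration Linear Program

A standard upper bound on welfare is

$$\mathrm{LP}=\max\Big\{\sum_{j,S}x_{j,S}u_j(S):\ x\ge0,\ \ \sum_Sx_{j,S}\le1\ \ \forall j,\ \ \sum_j\sum_{S\ni i}x_{j,S}\le1\ \ \forall i\Big\}.$$

**Corollary 1.** *Over instances satisfying $\mathbf A_1$–$\mathbf A_3$, the supremum of $\mathrm{LP}/\mathrm{OPT}$ is $(1+o(1))/\beta_2$.*

*Proof.* For the upper bound, define a residual for each pair $(j,S)$ by putting $S$ in place of $O_j$. Inequalities (3) and (4) and Lemma 2 hold for each pair. Now weight all sums over pairs by an optimal $x$.

The proofs of Proposition 1 and Theorem 2 use only two facts about $(O_j)$: each item is counted at most once, and each agent is counted at most once. The two families of LP constraints give exactly these facts for the weighted sums. With the weighted Hölder and Cauchy–Schwarz inequalities, the same proofs give $\mathrm{LP}\le B_2\le(1+o(1))\mathrm{OPT}/\beta_2$.

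For the lower bound, use the construction of Theorem 4 with fixed disjoint sets $D_j$ of size $t=\lfloor Z/n\rfloor$. Put weight $1/((1+\varepsilon)t)$ on $(j,Y_j^z)$ for each $z\in D_j$. The agent constraints hold.

The number of these sets containing a given item is binomial with mean $t$. Some item constraint is therefore violated with probability at most $Me^{-\varepsilon^2t/3}$, which is below $1/2$ for large $M$. Hence some choice of partitions satisfies both (6) and all the constraints. For that choice, $\mathrm{LP}\ge nc/(1+\varepsilon)$ and $\mathrm{OPT}\le n+c$. Apply (7) and let $\varepsilon\to0$. ∎

### B. Explicitly Given Utilities

The exponent $1/3$ is also an obstacle when the utilities are given by short formulas. We adapt the independent-set reduction used in [7]. Zuckerman [14] proved that, for every fixed $\eta>0$, approximating a maximum independent set in an $n$-vertex graph within a factor $n^{1-\eta}$ is NP-hard.

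**Corollary 2.** *For fixed $0<\delta<1/3$, attaining the ratio $M^{-1/3+\delta}$ is NP-hard for explicitly given utilities satisfying $\mathbf A_1$–$\mathbf A_3$.*

*Proof.* Take a graph with $n$ vertices and independence number $\alpha$. We may assume that it has no isolated vertices. Create $n$ items for each edge, so that $M\le n^3$. For each vertex $j$, let $Y_j$ consist of the items of its incident edges. Give agent $j$ the utility (5) with $g_j(S)=[n-|Y_j\setminus S|]^+$. An independent set has disjoint sets $Y_j$, so $\mathrm{OPT}\ge n\alpha$.

Given an allocation of welfare $U$, consider the subgraph induced by the agents with $g_j(S_j)>0$. Order each component so that every vertex after the first has an earlier neighbor. By Lemma 4, each component contributes at most $n$ to $\sum_jg_j(S_j)$. There are thus at least $U/n-1$ components.

Choosing one vertex from each component, or any single vertex if there are no components, gives an independent set of size at least $\max\{1,U/n-1\}\ge U/(2n)$. The stated welfare ratio would therefore approximate a maximum independent set within $2n^{1-3\delta}$. ∎

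## VII. Conclusion and Future Work

For monotone singleton-bounded set utilities, the worst-case ratio $1/M$ of [1] can be raised asymptotically to $\beta_1$ with function evaluations and to $\beta_2$ with general communication. Greedy schemes with a completion step attain and certify both ratios. Any further improvement by a fixed factor requires a number of evaluations or bits exponential in a power of $M$.

Our results do not cover the time-varying utilities of [1]. The lower-order terms in Theorem 2 also remain to be determined.
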